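# How Fair Can Peer Prediction Be? Tight Bounds on Paying Crowd Workers for Their Own Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer prediction mechanism is fair if a worker's expected payment is determined by her own accuracy, whatever the other workers do. We ask how closely a payment linear in accuracy can be achieved with $M$ binary tasks in the one-coin model, when the requester knows only that the skills $2p_k-1$ of the worker's $n$ peers sum to at least $\sigma\le 0.9n$. Fix $n$ and $\sigma$, and bound the scores by a sufficiently large constant. As $M\to\infty$, the least worst-case error in the expected score stays away from zero if $\sigma<1$, is $\Theta(1/\sqrt{M\log M})$ if $1<\sigma<2$, and is $\exp(-\Theta(M\min\{(\sigma-2)^2/n,\ \sigma^4/n^2\}))$ if $\sigma>2$. The constants in this exponent are absolute, and the rate is attained by an explicit mechanism that tolerates lazy and lying peers. For $\sigma\le2$, every fixed reward curve that can be paid with exponentially small error pays a liar as much as a truthful worker.

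## 1. Introduction

### 1.1. Motivation

The manuscript *Incentivizing High Quality Crowdsourcing Information using Bayesian Inference and Reinforcement Learning* (Anonymous; see also Hu et al., 2018) pays each worker according to a posterior estimate of her accuracy. Its authors argue that incentive compatibility is not enough. A mechanism should also be *fair*: a worker should not lose money because her peers work less or because the label distribution shifts. Their work leaves two questions open:

- Their evidence for fairness is experimental, and their accuracy analysis needs a crowd that grows logarithmically with the number of tasks. How fair can a mechanism be with a fixed crowd?

- In their experiments, fairness deteriorates when the peers become inaccurate. How much of this loss is unavoidable?

### 1.2. Contribution

We answer both questions in their worker model, assuming a known lower bound $\sigma$ on the total skill of the peers. A perfect peer contributes $1$ to this total, a random peer $0$, and a perfect liar $-1$.

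- We prove lower bounds for all mechanisms with bounded scores, when the promised average peer accuracy is at most $0.95$. Unfairness cannot vanish for $\sigma<1$, and it decays only polynomially in the number of tasks for $1<\sigma<2$. For $\sigma>2$ we bound its exponential rate.

- We construct mechanisms that match these bounds, up to a constant factor for $1<\sigma<2$ and up to an absolute factor in the exponent for $\sigma>2$. In contrast, paying by any accuracy estimate confined to $[0,1]$, such as a posterior mean, leaves polynomial unfairness at every fixed crowd size.

## 2. Related Work

*Peer prediction.* The mechanisms of Dasgupta and Ghosh (2013) and Kong (2020) are truthful with few tasks, but their expected payments scale with the quality of the peers. The closest work to our mechanism is the surrogate scoring rule of Liu, Wang and Chen (2023). It corrects a noisy reference label using estimated error rates and recovers the ground-truth score asymptotically. We adopt the idea of a corrected reference label and determine how small the remaining bias can be. Zheng, Yu and Chen (2021), Aznag et al. (2026) and Kong (2026) prove limits on truthful multi-task mechanisms. Like the last two, we use the fact that expected payments are polynomials. We know of no earlier quantitative lower bound on fairness.

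*Inference.* Bonald and Combes (2017) study identifiability and minimax estimation error in this model. We borrow their recovery of a skill from three pairwise correlations, and of its sign from a row sum. Bounds on estimation error do not settle our question, because a noisy score can have a very accurate expectation.

*Bias reduction.* Nacu and Peres (2005) connect analyticity with exponentially fast simulation from coin flips, which motivates Section 4.3. Gaining a logarithm by unbiasedly estimating an approximating polynomial is a method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy, Suresh and Wu (2017), among others, use complex analysis to obtain statistical bounds.

## 3. Problem Formulation

There are $M$ tasks with i.i.d. true labels $Y_j\in\{-1,1\}$, and $N=n+1\ge3$ workers who label all of them. We study the payment of worker $0$ and call workers $1,\dots,n$ her peers. Worker $k$ reports $X_{kj}=Y_jZ_{kj}$. The signs $Z_{kj}$ are independent of each other and of the labels, and
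$$\mathbb E Z_{kj}=\theta_k=2p_k-1 .$$
Here $p_k$ is her probability of being correct, and we call $\theta_k$ her *skill*. If high effort gives accuracy $p_H$, mixing effort levels with truthful and reversed reporting produces the skills in $[1-2p_H,\,2p_H-1]$. We write $h=\theta_0$.

The requester does not know $p_H$, the strategies or the label distribution. She knows only that the peers' skills lie in
$$\Theta_\sigma=\Big\{\theta\in[-1,1]^n:\ \sum_{k=1}^n\theta_k\ge\sigma\Big\}.$$
**Throughout, $0<\sigma\le0.9n$.**

The payment is a fixed increasing affine function of a *score* $S$, which is any possibly randomized function of the reports. The manuscript uses $S=2\tilde p_0-1$, where $\tilde p_0$ is the estimated accuracy, so the intended expected score is $h$. For a general reward curve $g$, define the *unfairness*
$$U_g(S)=\sup\big|\mathbb ES-g(h)\big|, \tag{1}$$
where the supremum is over $h\in[-1,1]$, $\theta\in\Theta_\sigma$ and all label distributions. We write $U(S)$ when $g(h)=h$. Our objective is to determine
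$$U^*(M,B)=\inf\{U(S):|S|\le B\}.$$
We use the abbreviations
$$\gamma=\frac\sigma n,\qquad s=\frac{\sigma^2}{n},\qquad \kappa=\min\Big\{\frac{(\sigma-2)^2}{n},\ \frac{\sigma^4}{n^2}\Big\}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4. A Fair Incentive Mechanism for Crowdsourcing

In this section $\sigma>2$ and $M\ge8$. A *vote* turns the reports of a panel of peers on one task into a sign. We use the votes $\pm X_{kj}$ and the *noisy majority* of a panel $I$,
$$\operatorname{sign}\Big(\sum_{k\in I}X_{kj}+\nu\mathcal N\Big),\qquad \nu=20\sqrt n,$$
where $\mathcal N$ is a fresh standard Gaussian. By the symmetry of $\mathcal N$, each vote equals $Y_j$ times a sign independent of the labels. The mean of this sign is the *skill* of the vote.

Suppose that votes $V_1,V_2,V_3$ have disjoint panels and positive skills $\beta_1,\beta_2,\beta_3$. Then $u_{ab}=\mathbb E[V_aV_b]=\beta_a\beta_b$ for $a\ne b$, and
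$$\mathbb E[V_1V_2V_3\mid Y]=Y\sqrt{u_{12}u_{13}u_{23}}. \tag{2}$$
There are two challenges in using (2). We must find three such votes without knowing who is honest. We must also estimate each $u_{ab}^{-1/2}$ by a bounded statistic with exponentially small bias.

### 4.1. Payment Rule

Split the tasks into two halves, as evenly as possible, and let $m=\lfloor M/8\rfloor$. To score one half, take four disjoint blocks of $m$ tasks from the other half. The first block selects three votes (Section 4.2). The other three give estimates $\hat R_{12},\hat R_{13},\hat R_{23}$ of the factors $u_{ab}^{-1/2}$ (Section 4.3). Put
$$G_j=\hat R_{12}\hat R_{13}\hat R_{23}\,V_{1j}V_{2j}V_{3j},\qquad S=\frac1M\sum_{j=1}^M X_{0j}G_j. \tag{3}$$
If no votes are selected, put $G_j=0$.

### 4.2. Panel Selection

We consider at most $2n^3$ *candidates* $(V_1,V_2,V_3)$, of two types.

- **Type I:** the noisy majorities of three nonempty intervals that partition $\{1,\dots,n\}$.
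- **Type II:** $V_1=X_k$ and $V_2=X_l$ for distinct peers $k,l$. The vote $V_3$ is either $\pm X_r$ for a third peer $r$, or the noisy majority of all peers except $k,l$.

The *checks* of a candidate are its three pairs of votes. A type II candidate has a fourth check, which pairs $X_k$ with the noisy majority of all peers except $k$. The *value* of a check is the expected product of its two votes.

We select the first candidate that passes the following test on the first block. The test also fixes a parameter $u_1$.

- **If $s\le10^8$,** let $u_0=4800^{-2}\min\{1,\sqrt\kappa\}$ and $u_1=u_0/2$. A candidate passes if the average product in each of its checks is at least $3u_0/4$.
- **If $s>10^8$,** let $u_1=1-4\exp(-s/10^6)$ and use only type I. Call a task *clear* if the three interval sums of reports are all at least $\sigma/16$ or all at most $-\sigma/16$. A candidate passes if at least half of the tasks are clear.

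The constants are chosen for ease of proof and are not tuned for practice.

### 4.3. Bias Correction

Let $D$ count the disagreements between two selected votes on their block. With $d_1=1/2-u_1/4$, define
$$\hat R=\mathbb 1\{D\le d_1m\}\sum_{i=0}^m\binom{2i}{i}2^{-i}\,\frac{\binom Di}{\binom mi}. \tag{4}$$
The sum estimates the series $(1-2d)^{-1/2}=\sum_i\binom{2i}i2^{-i}d^i$ term by term, where $d$ is the probability of disagreement. The indicator keeps the estimate bounded.

## 5. Fairness and Incentive Analysis

Our main results are the following three propositions.

**Proposition 1.** *Fix $n\ge2$ and $0<\sigma\le0.9n$. There is $B_0=B_0(n,\sigma)\ge1$ such that, for each fixed $B\ge B_0$:*

*(a) If $\sigma<1$, then $U^*(M,B)\ge(1-\sigma)/2$ for every $M$.*

*(b) If $1<\sigma<2$, then $U^*(M,B)=\Theta(1/\sqrt{M\log M})$ as $M\to\infty$, with constants that may depend on $n,\sigma,B$.*

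*(c) If $\sigma>2$, then $e^{-C\kappa M}\le U^*(M,B)\le e^{-c\kappa M}$ for all $M\ge M_0(n,\sigma,B)$.*

**Proposition 2.** *Let $\sigma>2$ and $M\ge8$. The score (3) satisfies $|S|\le B_1:=C\max\{1,\kappa^{-3/4}\}$. For each $\theta\in\Theta_\sigma$ there is a number $Q$, not depending on the label distribution, such that $|Q-1|\le Cn^3B_1e^{-c\kappa M}$ and*
$$\mathbb ES=Q\cdot\frac1M\sum_{j=1}^M\mathbb E[X_{0j}Y_j]. \tag{5}$$
*This holds whenever worker $0$'s reports are independent of the peers' reports and the mechanism's randomness, given the true labels. If she has skill $h$, then also $\mathbb E(S-h)^2=O_{n,\sigma}(1/M)$.*

**Proposition 3.** *Let $n\ge2$ and $0<\sigma\le0.9n$.*

*(a) For every $M$, every $B\ge1$, every curve with $g(1)-g(0)=1$ and every score with $|S|\le B$,*
$$U_g(S)\ge(BnM)^{-C}\exp\big(-CM\min\{s,s^2\}\big).$$

*(b) Let $\sigma\le2$ and fix $g$. Suppose that scores $S_M$, not necessarily uniformly bounded, satisfy $U_g(S_M)\le e^{-\alpha M}$ for some $\alpha>0$ and all large $M$. Then $g(h)=g(-h)$ for all $h$.*

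*(c) For large $M$, every score with $|S|\le1$ has $U(S)\ge c_n/\sqrt{M\log M}$, where $c_n>0$ depends only on $n$.*

Proposition 1(a) is the familiar failure of identifiability, included for completeness. Proposition 1 does not determine the order of $U^*$ at $\sigma=1$ or $\sigma=2$, although Proposition 3(b) rules out exponential decay there.

Once $M$ is large enough that $Q>0$, Equation 5 ranks a worker's strategies exactly as ground-truth scoring would. Suppose $n(2p_H-1)\ge\sigma>2$ and every worker is scored by (3). Then truthful reporting with high effort is an exact payment-maximizing equilibrium among the strategies of Section 3. The manuscript's condition $(2p_H)^{2(N-1)}\ge M$ is not needed.

Proposition 3 shows that other reward curves do not help. For $\sigma\ge3$ we have $\min\{s,s^2\}\le9\kappa$, so no curve in part (a) improves the order of the exponent. For $\sigma\le2$, which includes every three-worker instance, exponential fairness removes any penalty for reversing one's reports. Part (c) applies to the manuscript's own mechanism.

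In all lower bounds the labels are uniform, and we replace a randomized score by its conditional expectation given the reports.

### 5.1. Proof for Proposition 1

We use two classical inequalities for a polynomial $P$ of degree at most $d$ (DeVore and Lorentz, 1993). Markov's inequality states that $\|P'\|_J\le2d^2\|P\|_J/|J|$ on an interval $J$, where $\|\cdot\|_J$ is the supremum norm. Bernstein's inequality states that
$$|P(\sin(x+iy))|\le e^{d|y|}\,\|P\|_{[-1,1]}. \tag{6}$$
Let $\rho(z)=(|1+z|+|1-z|)/2$. Direct calculation gives
$$\rho(z)\le\sqrt{1+|z|^2}\le e^{|z|^2/2},\qquad \rho(\sin(x+iy))=\cosh y.$$

**Lemma 1.** *Let $|S|\le B$. Give $k$ workers a common skill $z$ and fix all other parameters. Then $\mathbb ES$ is a polynomial $f(z)$ of degree at most $kM$, and $|f(z)|\le B\rho(z)^{kM}$ for complex $z$.*

*Proof.* Condition on the $kM$ noise signs $\zeta$ of these workers. Then $f(z)=\sum_\zeta\mathbb E[S\mid\zeta]\prod_i(1+z\zeta_i)/2$. Take absolute values. □

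**Lemma 2.** *There is an absolute $\omega\in(0,1)$ with the following property. Let $r>0$ and $K\ge1$. If a polynomial satisfies $|F|\le K$ on $\{|z|\le2r\}$ and $|F|\le\epsilon$ on $[r,1.1r]$, then $|F|\le\epsilon^\omega K$ on $[0,r]$.*

*Proof.* Rescale to $r=1$, and assume $\epsilon<1$ since otherwise the claim is trivial. In the slit disc $\{|z|<2\}\setminus[1,1.1]$, the harmonic measure of the slit extends to a continuous positive function on $[0,1]$. Let $\omega$ be its minimum there, and apply the two-constants theorem (Ransford, 1995). □

The threshold at $2$ comes from the following crowds. Fix $0<w<1$, and for $t\in[w,1]$ give the peers the skills
$$(t,\ w/t,\ 0,\dots,0). \tag{7}$$
Their total is at least $2\sqrt w$. Relative to the uniform distribution, the reports on one task have density
$$1+ht\,x_0x_1+(hw/t)\,x_0x_2+w\,x_1x_2.$$
Write $f(h,t)$ for the expected score. Expanding the product over tasks shows that
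$$\text{the coefficient of }h^k\text{ in }f(h,t)\text{ lies in }\operatorname{span}\{t^k,t^{k-2},\dots,t^{-k}\}. \tag{8}$$
For odd $k$, this space contains no nonzero constant.

**Lemma 3.** *Fix $w$ and $B$. If $M$ is large, $|S|\le B$, and $|f(h,t)-h|\le\epsilon$ for all $h\in[-1,1]$ and $t\in[w,1]$, then $\epsilon\ge c_w/\sqrt{M\log M}$, where $c_w>0$.*

*Proof.* Let $\epsilon'=\max\{\epsilon,1/M\}$ and $F(z)=f(\sin z,t)-\sin z$. On the real line, $|F|\le\epsilon'$. On the strip $|\operatorname{Im}z|\le\sqrt{\log M/M}$, Lemma 1 gives $|F|\le(B+1)\sqrt M\le\epsilon'M^2$. By Hadamard's three-lines theorem, on this strip
$$|F(z)|\le\epsilon'\exp\big(2|\operatorname{Im}z|\sqrt{M\log M}\big).$$
Cauchy's estimate with radius $1/\sqrt{M\log M}$ yields $|F'(0)|\le\delta:=e^2\epsilon'\sqrt{M\log M}$.

By (8), $F'(0)=\ell(t)-1$, where $\ell$ is a linear combination of $t$ and $1/t$. Every such function satisfies
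$$\ell(1)+\ell(w)=\frac{1+w}{\sqrt w}\,\ell(\sqrt w).$$
Hence $2(1+\delta)\ge(1-\delta)(1+w)/\sqrt w$. Since $(1+w)/\sqrt w>2$, the number $\delta$ is bounded below in terms of $w$. For large $M$ this forces $\epsilon'=\epsilon$ and proves the claim. □

The next lemma is a partial converse to Lemma 1.

**Lemma 4.** *Let $P$ have degree at most $d\le m/2$. Given $m$ i.i.d. signs with mean $z$, there is an unbiased estimator $\hat P$ of $P(z)$, linear in $P$, with $|\hat P|\le3e^{2d^2/m}\|P\|_{[-1,1]}$.*

*Proof.* When $k$ signs are positive, output the number $\hat P(k)$ defined by
$$\sum_k\binom mk\hat P(k)v^k=(1+v)^mP(z),\qquad z=\frac{v-1}{v+1}.$$
This identity is exactly unbiasedness. Normalize $\|P\|_{[-1,1]}=1$. The cases $k=0,m$ are immediate, so let $p=k/m\in(0,1)$.

We have $a|y|-\log\cosh y\le a^2$ for $0\le a\le1$. With $a=2d/m$, inequality (6) gives $|P(z)|\le e^{2d^2/m}\rho(z)^{m/2}$. On the circle $v=\frac p{1-p}e^{i\varphi}$, $|\varphi|\le\pi$,
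$$\rho(z)^{-2}=\frac{|1+v|^2}{(1+|v|)^2}=1-4p(1-p)\sin^2\frac\varphi2\le e^{-4p(1-p)\varphi^2/\pi^2}.$$
Cauchy's formula therefore gives
$$|\hat P(k)|\binom mkp^k(1-p)^{m-k}\le\frac{e^{2d^2/m}}{2\pi}\int_{-\pi}^{\pi}\rho^{-m/2}\,d\varphi\le e^{2d^2/m}\sqrt{\frac{\pi}{4mp(1-p)}}.$$
The standard bound $\binom mkp^k(1-p)^{m-k}\ge(8mp(1-p))^{-1/2}$ finishes the proof. □

**Part (a).** Give peers $2,\dots,n$ skill zero. The choices $(h,\theta_1)=(1,\sigma)$ and $(\sigma,1)$ produce the same law of reports, while their targets differ by $1-\sigma$.

**Part (b).** The lower bound is Lemma 3 with $w=\sigma^2/4$.

For the upper bound, let $\Gamma=(\theta_k\theta_l)_{0\le k<l\le n}$, a vector with $q=\binom{n+1}2$ coordinates. We first show that $h$ is a Lipschitz function of $\Gamma$. Take two admissible profiles $(h,\theta)$ and $(h',\theta')$ with $\|\Gamma-\Gamma'\|_\infty=\delta$, and put $\mu=(\sigma-1)/n$. We may assume $\delta\le\mu^2/2$.

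The two largest peer skills in $\theta$, say $\theta_1$ and $\theta_2$, are at least $\mu$. For $k=1,2$, summing over the other peers gives $\theta_k\sum_{l\ne k}\theta_l\ge n\mu^2$. The same expression for $\theta'$ is thus at least $n\mu^2/2$. Since $0<\sum_{l\ne k}\theta'_l\le n$, we obtain $\theta_k'\ge\mu^2/2$.

If $hh'\le0$, comparing $\Gamma_{01}$ with $\Gamma'_{01}$ gives $|h-h'|\le2\delta/\mu^2$. Otherwise use $|h|=\sqrt{\Gamma_{01}\Gamma_{02}/\Gamma_{12}}$. Both profiles lie in the convex subset of the cube where $\Gamma_{01},\Gamma_{02}$ have the sign of $h$, their ratio lies in $[\mu^2/2,2/\mu^2]$, and $\Gamma_{12}\ge\mu^4/4$. The formula has bounded gradient there, which proves the Lipschitz property.

Extend this function to a Lipschitz function on $[-1,1]^q$. By Jackson's theorem, there are polynomials $P_d$, of degree at most $d$ in each variable, that approximate it within $O(1/d)$.

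Give each pair $k<l$ its own block of $m=\lfloor M/q\rfloor$ tasks. On this block, the products $X_{kj}X_{lj}$ are i.i.d. signs with mean $\Gamma_{kl}$. Apply Lemma 4 in each variable, with $d'=\lfloor\sqrt m\rfloor$ and $d=\lfloor\sqrt{m\log m/(4q)}\rfloor$. By linearity, for large $m$,
$$|\hat P_d|\le(3e^2)^q\|P_{d'}\|+3^q\sqrt m\,\|P_d-P_{d'}\|=O_{n,\sigma}(1).$$
The score $\hat P_d$ has unfairness $O(1/d)=O(1/\sqrt{M\log M})$.

**Part (c).** The upper bound follows from Proposition 2. For the lower bound we use Proposition 3(a), whose proof relies only on Lemmas 1 and 2. It gives
$$\log(1/U^*)\le CM\min\{s,s^2\}+O(\log M).$$
Let $\eta=\sigma-2$. If $\eta\ge0.4$, then $\eta\ge\sigma/6$, so $\min\{s,s^2\}\le36\kappa$ and we are done. Otherwise it remains to prove the same bound with $\eta^2/n$ in place of the minimum.

Let $w=(1-\eta/2)^2$ and $r=2\eta/(n-2)\le0.8$. Modify (7) by giving the last $n-2$ peers a common skill $z$. For $z\in[r,1.1r]$, the total skill is at least $2-\eta+2\eta=\sigma$. Hence $F(z)=\mathbb ES-h$ satisfies $|F|\le U(S)$ on this interval. On $|z|\le2r$, Lemma 1 gives
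$$|F|\le K:=(B+1)e^{24M\eta^2/n}.$$
By Lemma 2, $|F(0)|\le U(S)^\omega K$ for all $h$ and $t$. At $z=0$ the crowd is (7), so Lemma 3 implies $U(S)^\omega K\ge c_w/\sqrt{M\log M}$. Taking logarithms concludes Proposition 1. □

### 5.2. Proof for Proposition 2

An ordinary majority can have negative skill even when the total skill of its panel is positive. The Gaussian noise prevents this in the range we need.

**Lemma 5.** *Suppose a panel $I$ has total skill $a\ge\frac16\max_{k\in I}|\theta_k|$. Then the skill $\beta$ of its noisy majority satisfies*
$$\beta\ge\tfrac1{400}\min\{1,a/\sqrt n\},\qquad 1-\beta\le2e^{-a^2/(802n)}.$$

*Proof.* Let $\xi_k=Z_k-\theta_k$ and $\xi=\sum_{k\in I}\xi_k$. The variable $\xi+\nu\mathcal N$ is sub-Gaussian with variance proxy $401n$, which gives the second bound.

For the first, let $\psi(x)=\mathbb E\operatorname{sign}(x+\nu\mathcal N)$. Then $\beta=\mathbb E\psi(a+\xi)$ and $\|\psi'''\|_\infty\le\nu^{-3}$. Put $b=\min\{1,a/\nu\}$. Chebyshev's inequality gives $\mathbb P(|\xi|\le\nu)\ge399/400$, and the standard Gaussian density exceeds $0.053$ on $[-2,2]$. Therefore
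$$\tfrac12\mathbb E[\psi(a+\xi)+\psi(a-\xi)]=\mathbb P(|\nu\mathcal N-\xi|\le a)\ge b/10. \tag{9}$$

Following Lindeberg's method, replace $\xi_k$ by $-\xi_k$ one index at a time. For fixed $y$, the odd function $o(x)=\psi(y+x)-\psi(y-x)-2\psi'(y)x$ satisfies $|o'(x)|\le x^2/\nu^3$. Since $\mathbb E\xi_k=0$, one replacement changes the conditional expectation by
$$\mathbb Eo(\xi_k)=\tfrac12[o(1-\theta_k)-o(1+\theta_k)]+\tfrac{\theta_k}2[o(1-\theta_k)+o(1+\theta_k)].$$
This is at most $6|\theta_k|/\nu^3$ in absolute value. Thus $\beta$ differs from the left side of (9) by at most
$$3n\max_{k\in I}|\theta_k|/\nu^3\le18b/400.$$
It follows that $\beta\ge b/20$, which implies the first bound. □

Call a candidate *sound* if its three votes have positive skills and $u_{12},u_{13},u_{23}\ge u_1$.

**Lemma 6.** *A sound candidate is selected with probability at least $1-Cn^3e^{-c\kappa m}$.*

*Proof.* We first exhibit a good candidate. Scan the peers in order, and close an interval as soon as its total skill reaches $\sigma/12$. This can be done twice because $\sigma>2$. Let $k$ and $l$ be the last peers of these two intervals. The remaining interval has total greater than $5\sigma/6-\theta_k-\theta_l$.

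If $\theta_k+\theta_l\le3\sigma/4$, all three intervals have total at least $\sigma/12>1/6$. By Lemma 5, every check of this type I candidate has value at least $4800^{-2}\min\{1,s\}$.

Otherwise $\theta_k,\theta_l>1/2$ and $\sigma<8/3$. The other peers have total at least $\eta=\sigma-2$. If one of them has $|\theta_r|\ge\eta$, take $V_3=\operatorname{sign}(\theta_r)X_r$. If none does, Lemma 5 applies to their noisy majority, which we take as $V_3$. Lemma 5 also applies to the panel of all peers except $k$, whose total exceeds $1$. So every check of this type II candidate has value at least $\eta/(800\sqrt n)$.

*Case $s\le10^8$.* We have found a candidate whose checks all have value at least $u_0$. By Hoeffding's inequality, outside an event of probability $Cn^3e^{-mu_0^2/32}$, this candidate passes and every passing candidate has all values at least $u_1=u_0/2$. Here $u_0^2\ge c\kappa$, since $\kappa\le s\le10^8$.

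Positive values force all votes occurring in a candidate's checks to have skills of the same sign. One of these votes is the noisy majority of a panel with total at least $2/3$. For type I it is the interval with the largest total, and for type II it is the panel in the fourth check. By Lemma 5 the common sign is positive, so the selected candidate is sound.

*Case $s>10^8$.* Now $\sigma\ge s>8/3$, so some type I candidate has all three totals at least $\sigma/12$. Being clear is invariant under flipping all reports on a task, so we may take $Y_j=1$. An interval sum deviates from its mean by at least $\sigma/48$ in a given direction with probability at most $p=e^{-s/4608}$. For the good candidate, a task is thus unclear with probability at most $3p$.

Consider a candidate with some total below $\sigma/24$. Another of its totals is at least $\sigma/3$, so a task is clear with probability at most $2p$. An event of probability at most $3p$ occurs on half or more of $m$ independent tasks with probability at most $(12p)^{m/2}\le e^{-csm}$.

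Outside an event of probability $Cn^3e^{-csm}$, we therefore select a candidate with all totals at least $\sigma/24$. It is sound by the second bound in Lemma 5. Finally, $s\ge\kappa$. □

**Lemma 7.** *If two votes have expected product $u\ge u_1$, then*
$$0\le\hat R\le\sqrt{2/u_1},\qquad 0\le u^{-1/2}-\mathbb E\hat R\le\sqrt{2/u_1}\,e^{-c\kappa m},$$
*and $\operatorname{Var}\hat R=O_{n,\sigma}(1/m)$.*

*Proof.* We have $D\sim\mathrm{Bin}(m,d)$, where $d=(1-u)/2\le d_0:=(1-u_1)/2<d_1$. Since $\binom Di/\binom mi\le(D/m)^i$, we get $\hat R\le(1-2d_1)^{-1/2}=\sqrt{2/u_1}$.

The ratio $\binom Di/\binom mi$ is the fraction of $i$-subsets of the block that consist entirely of disagreements. Conditioning on one such subset gives
$$u^{-1/2}-\mathbb E\hat R=\sum_{i\ge0}\binom{2i}i2^{-i}d^i\pi_i,$$
where $\pi_i=\mathbb P(i+\mathrm{Bin}(m-i,d)>d_1m)$ for $i\le m$, and $\pi_i=1$ for $i>m$. With $x=d_1/d_0$, Chernoff's bound gives, for all $i$,
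$$\pi_i\le x^{i-d_1m}e^{md_0(x-1)}=x^ie^{-\lambda m},\qquad \lambda=d_1\log\frac{d_1}{d_0}-d_1+d_0.$$
As $dx\le d_1$, the bias is at most $\sqrt{2/u_1}\,e^{-\lambda m}$.

If $s\le10^8$, then $\lambda\ge(d_1-d_0)^2/(2d_1)\ge u_1^2/16\ge c\kappa$. If $s>10^8$, then $\lambda\ge\frac14\log\frac1{4d_0}-\frac12\ge cs\ge c\kappa$.

For the variance, evaluate the sum in (4) at $\min\{D,\lfloor d_1m\rfloor\}$. Changing $D$ by one changes the result by at most
$$\frac1m\sum_i i\binom{2i}i2^{-i}d_1^{i-1}=O_{n,\sigma}(1/m).$$
Its variance is therefore $O_{n,\sigma}(1/m)$. It is bounded, and it equals $\hat R$ except with probability $\pi_0\le e^{-\lambda m}$. □

We now finish the proof. Lemma 7 gives $|G_j|\le(2/u_1)^{3/2}\le B_1$. Absorb each $Y_j$ into the symmetric Gaussian variables of its task. Then selection and correction do not depend on the labels, and $Y_jG_j$ depends only on the peers' noise and the mechanism's randomness. Its mean $Q$ is the same for every $j$. This proves (5).

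Condition on selecting a given sound candidate. By (2) and the independence of the blocks, the mean of $Y_jG_j$ is
$$\prod_{a<b}\sqrt{u_{ab}}\;\mathbb E\hat R_{ab}\ \in\ \big[1-3\sqrt{2/u_1}\,e^{-c\kappa m},\ 1\big].$$
Lemma 6 now gives the bound on $|Q-1|$.

Under the same conditioning, the average of $X_{0j}G_j$ over one half is a product of four independent bounded variables, each with variance $O_{n,\sigma}(1/M)$. Its mean differs from $h$ by an exponentially small amount. Together with Lemma 6, this gives $\mathbb E(S-h)^2=O_{n,\sigma}(1/M)$ and concludes Proposition 2. □

### 5.3. Proof for Proposition 3

**Part (a).** Let $\epsilon=U_g(S)$. Here $f(h,z)$ denotes the expected score when all peers have skill $z$. At $z=0$ all reports are independent uniform signs, so $f(1,0)=f(0,0)$.

The polynomial $F(z)=1-f(1,z)+f(0,z)$ equals $1$ at zero, and $|F|\le2\epsilon$ on $[\gamma,1.1\gamma]$. Lemmas 1 and 2 give
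$$1\le(2\epsilon)^\omega(1+2B)e^{2Ms}.$$
This proves the claim when $s\ge1/2$.

For $s<1/2$ we need a better growth bound, which comes from the labels being hidden. Put $u=hz$ and $w=z^2$, and let $e_d$ be the $d$-th elementary symmetric polynomial in $x_1,\dots,x_n$. The reports on one task have density
$$p_{u,w}=\sum_{d\text{ even}}w^{d/2}e_d+ux_0\sum_{d\text{ odd}}w^{(d-1)/2}e_d.$$
Let $\mathbb E_0$ denote expectation over uniform signs. Allow any real $|u|\le\gamma$ and any complex $|w|\le2\gamma^2$, and write $p_{u,w}=1+A+T$ with $A=ux_0e_1$. Then $\mathbb E_0A=\mathbb E_0T=0$ and $\mathbb E_0A^4\le3s^2$. By orthogonality,
$$\mathbb E_0|T|^2\le\sum_{d\ge2}\frac{(2s)^d}{d!}\le4s^2.$$
We also have the pointwise bound
$$|p|\le\operatorname{Re}p+|T|^2+32A^4.$$
For $|A|\le1/2$, it follows from $|p|\le(|p|^2+(1+A)^2)/(2(1+A))$. For $|A|>1/2$, it follows from $|p|-\operatorname{Re}p\le2|A|+2|T|$. Hence $\mathbb E_0|p|\le1+100s^2$.

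Define the polynomial
$$\Xi(u,w)=(u\partial_u+2w\partial_w)\,\mathbb E_0\Big[S\prod_{j=1}^Mp_{u,w}(X_{\cdot j})\Big].$$
It satisfies $\Xi(hz,z^2)=z\,\partial_zf(h,z)$. The differential operator multiplies the $d$-th term of $p$ by $d$, and $\sum_dd^2(2s)^d/d!\le2e<9$. The product rule therefore gives
$$|\Xi|\le3BMe^{100Ms^2}.$$

By Markov's inequality on $[\gamma,1]$, we have $|\partial_zf|\le20(nM)^2\epsilon$ there. The same bound thus holds for $|\Xi(u,w)|$ when $w\in[\gamma^2,1.1\gamma^2]$, because $h=u/\sqrt w$ lies in $[-1,1]$. Applying Lemma 2 in $w$, for each fixed $u$, yields
$$|z\,\partial_zf(h,z)|\le\delta:=(20n^2M^2\epsilon)^\omega\cdot3BMe^{100Ms^2}\qquad(0\le z\le\gamma).$$

The polynomial $z\,\partial_zf$ vanishes at zero. Markov's inequality on $[0,\gamma]$ then gives $|\partial_zf|\le2(nM)^2\delta/\gamma$, so $|f(h,\gamma)-f(h,0)|\le2(nM)^2\delta$. Using $h=0$ and $h=1$, we obtain
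$$1-2\epsilon\le f(1,\gamma)-f(0,\gamma)\le4(nM)^2\delta.$$
Either $\epsilon\ge1/4$, or this inequality rearranges to the claimed bound.

**Part (b).** Let $f_M(h,t)$ be the expected score against the crowd (7). We claim that, for some $w<1$, it converges to $g(h)$ exponentially fast, uniformly in $h$ and $t$. If $\sigma<2$, take $w=\sigma^2/4$.

If $\sigma=2$, then $n\ge3$. Take $w=(1-r/2)^2$ and give the third peer a skill $z\in[r,1]$, which makes the crowd admissible. The error $\mathbb ES_M-g(h)$ is a polynomial of degree at most $M$ in $z$. By (6), rescaled to $[r,1]$, its modulus at zero is at most
$$e^{-\alpha M}\Big(\frac{1+\sqrt r}{1-\sqrt r}\Big)^M.$$
A small enough $r$ proves the claim.

Now apply (6) in the variable $h$ to $f_{M+1}-f_M$. It shows that $f_M(\cdot,t)$ converges uniformly on a complex neighborhood of $[-1,1]$. So $g$ extends analytically to this neighborhood, and the Taylor coefficients of $f_M(\cdot,t)$ at zero converge to those of $g$.

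A finite-dimensional space of functions is closed under pointwise limits. By (8), each odd Taylor coefficient of $g$ is therefore a constant lying in a span of odd powers of $t$. All these coefficients vanish, so $g$ is even.

**Part (c).** Give every peer skill $0.9$. When $h=1$, every report vector still has positive probability. The one-task likelihood ratio of $h=1-\delta$ to $h=1$ is thus $1+\delta W$, where $\mathbb E_{h=1}W=0$ and $|W|\le K_n$ for some constant $K_n$.

Let $\epsilon=\max\{U(S),1/M\}$, which we may assume is at most $1/10$. Put $\delta=10\epsilon$, $q=\log(2M)$ and $T=(1-S)/2\in[0,1]$. Hölder's inequality and the bound $\mathbb E_{h=1}(1+\delta W)^q\le e^{q^2\delta^2K_n^2/2}$ give
$$\frac{9\epsilon}2\le\mathbb E_{h=1-\delta}T\le\Big(\frac\epsilon2\Big)^{1-1/q}e^{qM\delta^2K_n^2/2}\le\frac{e\epsilon}2\,e^{50K_n^2qM\epsilon^2}.$$
Hence $\epsilon\ge c_n/\sqrt{M\log M}$. For large $M$ this exceeds $1/M$, so $\epsilon=U(S)$, which concludes Proposition 3. □

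## References

Anonymous. Incentivizing high quality crowdsourcing information using Bayesian inference and reinforcement learning. Manuscript.

Abdellah Aznag, Robin Bowers, Rachel Cummings, Jason Hartline, Matthew vonAllmen, and Bo Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

Thomas Bonald and Richard Combes. A minimax optimal algorithm for crowdsourcing. In *Proc. of NIPS*, 2017.

T. Tony Cai and Mark G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

Anirban Dasgupta and Arpita Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *Proc. of WWW*, 2013.

Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Zehong Hu et al. Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. arXiv:1806.00206, 2018.

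Yuqing Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *Proc. of SODA*, 2020.

Yuqing Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Yang Liu, Juntao Wang, and Yiling Chen. Surrogate scoring rules. *ACM Transactions on Economics and Computation*, 2023. arXiv:1802.09158.

Şerban Nacu and Yuval Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. In *Proc. of COLT*, 2017.

Thomas Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Shuran Zheng, Fang-Yi Yu, and Yiling Chen. The limits of multi-task peer prediction. In *Proc. of EC*, 2021.
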